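# Matching the Minimum Number of Late Jobs with Faster Machines under Metric Sequence Dependent Times

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jobs with deadlines must be sequenced on one machine. The time taken by a job depends on its predecessor and obeys the triangle inequality. The minimum number $z^*$ of late jobs cannot be approximated within any factor unless P = NP. We show that a constant amount of extra capacity allows a polynomial algorithm to leave at most $z^*$ jobs late. For asymmetric times, one machine that is faster by an absolute constant suffices, as do $O(\varepsilon^{-2}\log(2/\varepsilon))$ machines of speed $1+\varepsilon$. These two results use a recent algorithm of Zhao and Xiao for a single time budget. For symmetric times and every fixed $\varepsilon>0$, sixteen machines of speed $1+\varepsilon$ suffice. With further factors $1+\varepsilon$ in speed and cost, the results extend to nonnegative nondecreasing completion costs.

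**Keywords:** scheduling, deadlines, resource augmentation, asymmetric traveling salesman problem.

## 1. Introduction

A machine has $n$ jobs to execute. Job $j$ is due at time $d_j$. It takes $t_{ij}$ time units when it directly follows job $i$, and $t_{0j}$ units when it comes first. Let $z^*$ be the smallest possible number of late jobs. Moore (1968) solved the sequence independent case. Gendreau, Laporte and Solomon (1991) introduced the general problem, proved it strongly NP-hard, solved it on a shoreline with ordered deadlines, and gave a branch-and-bound method. In routing it is now called the deadline traveling salesman problem.

It is already hard to decide whether $z^*=0$, so no approximation ratio is possible. Later work therefore maximizes the number of jobs on time, assuming the triangle inequality. For symmetric times, Bansal et al. (2004) obtained a ratio $O(\log n)$, or $O(\log(1/\varepsilon))$ at speed $1+\varepsilon$. Farbstein and Levin (2019) made the latter ratio constant. Friggstad and Swamy (2021) obtained a constant ratio at unit speed in time $n^{O(\log(n\Delta))}$, where $\Delta$ bounds the integer distances. Zhao and Xiao (2026) obtained a ratio $O(\sqrt{\log n/\log\log n})$ in polynomial time, even for asymmetric times. All these guarantees allow a constant fraction of the jobs to be late when $z^*=0$.

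We return to the original objective and ask how much extra capacity a polynomial algorithm needs in order to leave at most $z^*$ jobs late. This is resource augmentation in the sense of Kalyanasundaram and Pruhs (2000). Under the triangle inequality, each of the following suffices.

1. One machine of constant speed (Theorem 1).
2. $O(\varepsilon^{-2}\log(2/\varepsilon))$ machines of speed $1+\varepsilon$ (Theorem 2).
3. For symmetric times and fixed $\varepsilon>0$, sixteen machines of speed $1+\varepsilon$. More generally, for fixed $k$, $16k$ such machines match $k$ unit speed machines (Theorem 3).

For symmetric times, the first statement follows from the doubling method of Blum et al. (1994), which repeatedly returns to the initial state. With asymmetric times such a return can be arbitrarily expensive. The same obstacle arises for total completion time, where a constant ratio was obtained in quasi-polynomial time by Friggstad and Swamy (2022) and in polynomial time by Blauth and Mousavi (2025). The case of a common deadline was settled by Zhao and Xiao (2026). We reduce arbitrary deadlines to that case, and recover a constant ratio for total completion time as a corollary.

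In the third statement, the number of machines depends on neither $n$ nor $\varepsilon$. For a common deadline that one vehicle can meet, Nagarajan and Ravi (2006) serve all customers with 14 vehicles at unit speed. We know of no earlier absolute bound for arbitrary deadlines at speeds arbitrarily close to one. Our proof adapts the idea of guessing the arcs in lightly crossed cuts, from Blum et al. (2007) and Traub, Vygen and Zenklusen (2022).

Section 2 collects the assumptions and tools. Sections 3 and 4 treat asymmetric times, and Section 5 treats symmetric times. General costs are handled in Section 6, and Section 7 concludes.

## 2. Complexity and preliminaries

Let $J$ be the set of jobs and $V=J\cup\{0\}$. We also write $t(i,j)$ for $t_{ij}$. The data are nonnegative integers in binary, with $t_{ii}=0$ and $t_{ik}\le t_{ij}+t_{jk}$. If the times $t_{j0}$ are not given, set them to the largest given time. The times are *symmetric* if $t_{ij}=t_{ji}$ throughout $V$.

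Every machine starts in state 0. At speed $s$, all its processing times are divided by $s$. We describe schedules by walks in $V$. By the triangle inequality, deleting visits delays no remaining visit. Unscheduled jobs are appended at the end.

When the target speed is $s\ge1$, we replace each zero deadline by $1/(2s)$. Since times are integers, this changes no job's status at speed 1 or $s$. We may thus assume that deadlines are positive rationals.

Two limits should be noted, assuming P $\ne$ NP. Without the triangle inequality, no speed suffices on one machine, because times in $\{0,1\}$ and zero deadlines encode the Hamiltonian path problem. With it, one machine of speed close to 1 is still insufficient, because the metric traveling salesman problem has no approximation scheme (Papadimitriou and Yannakakis, 1993).

We use two known deterministic polynomial algorithms.

**STROLL** (Zhao and Xiao, 2026, Theorem 4). There is an absolute integer $\alpha\ge1$ with the following property. Given $u,v\in V$, $S\subseteq J$ and $B\ge t_{uv}$, one can find a $u$–$v$ walk of length at most $\alpha B$ that visits at least as many jobs of $S$ as any $u$–$v$ walk of length at most $B$.

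**TOUR** (Garg, 2005). For symmetric times, given a root $o$, a set $S$ and $B\ge0$, one can find a closed walk through $o$ of length at most $2B$ that visits at least as many jobs of $S$ as any such walk of length at most $B$. This is the 2-approximation for the rooted $k$-TSP, run for every $k$.

## 3. Structure of an optimal sequence

Let $\lambda\ge4$ be rational and put $\rho=\lambda/(\lambda-2)\le2$. Suppose for now that every deadline is one of $D_1,\dots,D_L$, where $D_i=\lambda^iD_0$ and $D_0>0$.

Fix a sequence $p_0=0,p_1,\dots,p_K$ that completes $K=n-z^*$ jobs on time, and let $\tau_x$ be the completion time of $p_x$. Define
$$e_0=0,\qquad e_i=\max\{x:\tau_x\le D_i\},\qquad a_i=p_{e_{i-1}}.$$
*Phase* $i$ consists of the positions $x$ with $e_{i-1}<x\le e_i$. Its jobs have deadline at least $D_i$, and their distance from $a_i$ is at most $D_i$.

An *out-ball* is a set $\{v:t(u,v)\le r\}$, and an *in-ball* is a set $\{v:t(v,u)\le r\}$. Both $V$ and $\emptyset$ count as balls. The in-balls
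$$M_i=\{v:t(v,p_{e_i})\le\tau_{e_i}\}\qquad(i=0,\dots,L)$$
increase with $i$, and $M_i$ contains $p_0,\dots,p_{e_i}$.

A job may be reachable in many phases, so optimizing the phases separately could count it many times. We will let each phase go back and repeat a final portion of the earlier work. The next lemma chooses these portions so that balls describe them exactly.

**Lemma 1.** There are radii $r_i\in[D_i,\rho D_i]$ such that the out-balls $Z_i=\{v:t(a_i,v)\le r_i\}$ satisfy the following conditions for $1\le g\le i\le L$.

(a) There is a position $w_i\le e_{i-1}$ such that, for $x\le e_i$, we have $p_x\in Z_i$ if and only if $x\ge w_i$.

(b) If $a_g\in Z_i$, then $Z_g\subseteq Z_i$.

(c) If $a_g\notin Z_i$, then $M_{g-1}\cap Z_i=\emptyset$.

**Proof:** Fix $i$ and put $\varphi(v)=t(a_i,v)$. Forbid all radii in the intervals
$$[\varphi(p_x),\varphi(p_{x+1}))\quad(0\le x<e_{i-1}),\qquad[\varphi(a_g)-D_{g-1},\ \varphi(a_g)+\rho D_g)\quad(1\le g<i).$$
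Since $\varphi(p_{x+1})-\varphi(p_x)\le t(p_x,p_{x+1})$, those of the first kind have total length at most $D_{i-1}$. The total forbidden length is therefore at most
$$\sum_{g=0}^{i-1}D_g+\rho\sum_{g=1}^{i-1}D_g<\frac{1+\rho}{\lambda-1}D_i=(\rho-1)D_i.$$
Hence some $r_i\in[D_i,\rho D_i]$ is not forbidden.

If $x<e_{i-1}$ and $p_x\in Z_i$, then $p_{x+1}\in Z_i$ by the choice of $r_i$. The points $p_{e_{i-1}},\dots,p_{e_i}$ lie in $Z_i$ because $r_i\ge D_i$. This proves (a).

Conditions (b) and (c) are trivial for $g=i$, so let $g<i$. If $a_g\in Z_i$, then $r_i\ge\varphi(a_g)+\rho D_g$, which gives (b). Otherwise $r_i<\varphi(a_g)-D_{g-1}$. Every $v\in M_{g-1}$ has $t(v,a_g)\le D_{g-1}$, so $\varphi(v)>r_i$. This gives (c). □

## 4. Algorithm for asymmetric times

**Proposition 1.** For deadlines as in Section 3, one can compute, in time polynomial in $L$ and the input size, walks $W_1,\dots,W_L$ and disjoint job sets $X_1,\dots,X_L$ such that:

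(i) $W_1$ starts at 0, each later walk starts where the previous one ends, and $W_i$ has length at most $4\alpha D_i$;

(ii) every $j\in X_i$ lies on $W_i$, has $d_j\ge D_i$, and is at distance at most $\rho D_i$ from the start of $W_i$;

(iii) $\sum_i|X_i|\ge n-z^*$.

The algorithm uses the following objects. Let $\mathcal F$ be the family of all sets
$$\{j\in J:\ j\in(Z\cap M)\setminus Z',\ D_g\le d_j\le D_c\},$$
where $Z,Z'$ are out-balls and $M$ is an in-ball. It has $O(n^6L^2)$ members.

A *state* is a tuple $(i,a,u,b)$ with $0\le i\le L$, $a,u\in V$ and $b\in\{0,\dots,4n\}$. It records the phase, the point where that phase began, the current point, and the budget spent in units of $D_i/n$. The initial state is $\sigma_0=(0,0,0,0)$. A *move* from $(i,a,u,b)$ to $(i',a',u',b')$ is of one of two kinds:

- $i'=i\ge1$, $a'=a$ and $b'>b$, with budget $(b'-b)D_i/n$;
- $i'>i$ and $a'=u$, with budget $b'D_{i'}/n$.

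The budget must be at least $t(u,u')$. Every move increases the *rank* $(4n+1)i+b$.

**ALGORITHM PHASES**

**Step 1.** (Single moves). For each move $\sigma\to\sigma'$ and each $S\in\mathcal F$, call STROLL from $u$ to $u'$ with the budget of the move and the set
$$\{j\in S:\ d_j\ge D_{i'},\ t(a',j)\le\rho D_{i'}\}.$$
The visited jobs of this set are *credited* to the move. Initialize $F(S,\sigma,\sigma')$ to their number. Initialize all other entries to $-\infty$.

**Step 2.** (Concatenation). Consider the pairs $\sigma,\sigma'$ by increasing difference of rank. For each $S$, replace $F(S,\sigma,\sigma')$ by the largest of its current value and all sums
$$F(S_1,\sigma,\pi)+F(S_2,\pi,\sigma'),\qquad F(S_1,\sigma,\pi)+F(S_2,\pi,\pi')+F(S_3,\pi',\sigma').$$
Here the $S_l\in\mathcal F$ are pairwise disjoint subsets of $S$, and the states have strictly increasing ranks.

**Step 3.** (Output). Expand a largest entry $F(S,\sigma_0,\sigma)$ into its moves. Let $W_i$ join the walks of the moves that end in phase $i$, and let $X_i$ be their credited jobs. If there is no such move, $W_i$ stays in place.

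**Proof of Proposition 1:** There are polynomially many entries and sums, and an expansion has $O(nL)$ moves. Its moves use pairwise disjoint sets, so no job is credited twice. The budgets of phase $i$ sum to at most $4D_i$. This proves (i) and (ii).

For (iii), assume $K\ge1$. Associate with each position $y$ of phase $i$ the state
$$\sigma_y=\bigl(i,\ a_i,\ p_y,\ 2n+y+\lfloor n\tau_y/D_i\rfloor\bigr).$$
If $x\le y$ are both in phase $i$, then $\sigma_{x-1}\to\sigma_y$ is a move with budget at least $\tau_y-\tau_{x-1}$. If $x-1=e_{i-1}$, its budget is at least $2D_i+\tau_y$.

Call $(x,y,c,Z,Z')$ *admissible* if $1\le x\le y\le K$, the phase $i$ of $y$ satisfies $i\le c\le L$, and the out-balls $Z,Z'$ satisfy:

(1) $p_x,\dots,p_y\in Z\setminus Z'$;

(2) $Z_g\subseteq Z$ whenever $g\le i$ and $e_{g-1}\ge x$;

(3) $Z'\cap M_{i-1}=\emptyset$.

The *set* of this tuple is $S=\{j\in J:j\in(Z\cap M_i)\setminus Z',\ d_j\le D_c\}$. Its *targets* are the jobs among $p_x,\dots,p_y$ with deadline at most $D_c$. They all belong to $S$. We show by induction on $i$ that $F(S,\sigma_{x-1},\sigma_y)$ is at least the number of targets.

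Suppose $x>e_{i-1}$, as is always the case for $i=1$. The walk $p_{x-1},\dots,p_y$ fits the budget of a single move, and all targets are eligible for credit. Step 1 then gives the claim.

Otherwise put $w=\max\{x,w_i\}\le e_{i-1}$. By (2), $Z_i\subseteq Z$. We form three parts.

*First part.* This part exists only if $w>x$. It is the tuple $(x,w-1,c,Z,Z_i)$, with set $S_1$. Let $g<i$ be the phase of $w-1$. Condition (1) follows from Lemma 1(a), and (2) is inherited. The position of $a_g$ is less than $w=w_i$, so $a_g\notin Z_i$, and Lemma 1(c) gives (3).

*Second part.* This is the tuple $(w,e_{i-1},i-1,Z_i,\emptyset)$, with set $S_2$. Lemma 1(a) gives (1). If $g\le i$ and $e_{g-1}\ge w$, then $a_g\in Z_i$, so Lemma 1(b) gives (2). Condition (3) is trivial.

*Third part.* This is the move $\sigma_{e_{i-1}}\to\sigma_y$ with the set
$$S_3=\{j\in J:\ j\in(Z_i\cap M_i)\setminus Z',\ D_i\le d_j\le D_c\}.$$
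The walk $a_i,p_w,p_{w+1},\dots,p_y$ has length at most $r_i+\tau_y$, so it fits the budget. Every target among $p_w,\dots,p_y$ with deadline at least $D_i$ lies in $S_3$ and is eligible for credit. Hence the move credits at least that many jobs.

The sets $S_1$ and $S_2$ lie in $M_{i-1}$, which misses $Z'$ by (3). Together with $Z_i\subseteq Z$, this shows that $S_1,S_2,S_3\subseteq S$. These sets are disjoint: $S_1$ misses $Z_i$, while $S_2$ and $S_3$ lie in $Z_i$ and have different deadlines.

Targets before position $w$ are counted by the first part. The other targets with deadline at most $D_{i-1}$ have position at most $e_{i-1}$ and are counted by the second. The rest are counted by the third. Step 2 completes the induction.

The tuple $(1,K,L,V,\emptyset)$ is admissible and has $K$ targets, which proves (iii). □

**Theorem 1.** If the times satisfy the triangle inequality, one can compute in polynomial time a sequence with at most $z^*$ late jobs on one machine of speed $22\alpha$.

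**Proof:** Round the deadlines up to powers of 4, which cannot increase $z^*$. Apply Proposition 1 with $\lambda=4$ and follow $W_1,\dots,W_L$. A job $j\in X_i$ is reached within length $\frac43\cdot4\alpha D_i$. Its original deadline satisfies $D_i<4d_j$, so this length is less than $22\alpha d_j$. □

The next proof interleaves widely separated deadline classes, as in Friggstad and Swamy (2014).

**Theorem 2.** Let $0<\varepsilon\le1$ be rational. If the times satisfy the triangle inequality, one can compute a schedule with at most $z^*$ late jobs on $O(\varepsilon^{-2}\log(2/\varepsilon))$ machines of speed $1+\varepsilon$. The running time is polynomial in the input size and $1/\varepsilon$.

**Proof:** Round the deadlines up to powers of $1+\varepsilon$. Let $R$ be the least integer with $\lambda=(1+\varepsilon)^R\ge2+4\alpha/\varepsilon$. Group the jobs by the exponent of their deadline modulo $R$, and apply Proposition 1 to each group. Restricting an optimal sequence to a group delays no job, so at least $n-z^*$ jobs are credited in total.

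Give each group $\lfloor4\alpha/\varepsilon\rfloor+1$ machines. For $i=1,\dots,L$ in turn, machine $l$ executes the jobs of $X_i$ that $W_i$ first reaches at a length in $[(l-1)\varepsilon D_i,\,l\varepsilon D_i)$, in their order on $W_i$.

Consider such a job $j$. The sequence of its machine up to $j$ is a subsequence of the following walk: follow $W_1,\dots,W_{i-1}$, go directly to the machine's first job in $X_i$, and continue along $W_i$ to $j$. By (i) and (ii), this walk has length at most
$$\Bigl(\frac{4\alpha}{\lambda-1}+\rho+\varepsilon\Bigr)D_i\le(1+3\varepsilon)D_i\le(1+3\varepsilon)(1+\varepsilon)d_j.$$
Since $R=O(\varepsilon^{-1}\log(2/\varepsilon))$, replacing $\varepsilon$ by $\varepsilon/7$ proves the theorem. □

When $z^*=0$, STROLL is not needed. The disjoint sets used in the proof of (iii) then consist exactly of their targets. Step 1 can therefore call a constant factor algorithm for the asymmetric traveling salesman path problem (Feige and Singh, 2007; Svensson, Tarnawski and Végh, 2020), with $\alpha$ equal to its ratio, and discard walks that are too long.

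## 5. Algorithm for symmetric times

In this section the times are symmetric, and the notation is independent of Sections 3 and 4. We cut an optimal schedule into a constant number of paths and replace each path by eight walks of almost the same length.

Give each job a *class* $c_j\in\{1,\dots,h\}$. A *request* $(i,u,v)$ asks for a walk from job $u$ to job $v$, and $i\in\{1,\dots,h\}$ is its *index*. A walk for this request *serves* the jobs on it whose class is at least $i$.

**Proposition 2.** Fix $h$ and a rational $\gamma\in(0,1]$. We are given requests $(i,u_i,v_i)$ with distinct indices, and nonnegative integers $w_i$ with sum $\Lambda$. Suppose there are disjoint $u_i$–$v_i$ paths $P_i$ of length $w_i$, containing $K$ jobs in total, such that each $P_i$ serves all its jobs. Then one can find eight walks for each request, each of length at most $w_i+\gamma\Lambda$, that together serve at least $K$ jobs. The running time is polynomial in $\Lambda$ and the input size.

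A *subproblem* is a set $S\subseteq J$ with a list $R$ of requests, whose indices may repeat. A *solution* gives each of eight machines one walk for each request. Its *value* is the number of jobs of $S$ served. Its $i$th *load* is the largest total length of one machine's walks of index $i$.

Put $\eta=\gamma/8$. The constants $B$ and $Q$ below depend only on $h$ and $\eta$. We consider the subproblems in which $S$ is a Boolean combination of at most $B$ balls and $R$ has at most $Q$ requests. There are polynomially many of them.

**ALGORITHM CELLS**

For each subproblem and each $y\in\{0,\dots,(4h+1)\Lambda\}^h$, keep the most valuable solution generated whose loads are at most $y$.

**Step 1.** (Direct solutions). For each subproblem, run the two procedures of Lemma 2 with every vector of lengths in $\{0,\dots,\Lambda\}^h$.

**Step 2.** (Assembly). Consider the subproblems $(S,R)$ by increasing $|S|$. Try all stored solutions of $(S_1,R_1)$ and $(S_2,R_2)$, where $S_1,S_2$ partition $S$ into nonempty sets. Try all arrangements of the requests of $R_1$ and $R_2$ into chains, one for each $(i,u,v)\in R$. That chain must consist of requests of index $i$, start at $u$ and end at $v$. On each machine, join consecutive walks of a chain by direct arcs.

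**Step 3.** (Output). Among the stored solutions for $J$ and the given requests with loads at most $w_i+\gamma\Lambda$, return one of largest value, if there is any.

For the analysis, the *fragments* of $S$ are the maximal subpaths of the $P_i$ contained in $S$. Their indices and ends define a list of requests $R(S)$. Let $w_i(S)$ be the total length of the fragments of index $i$, and let $\ell(S)=\sum_iw_i(S)$.

We say that $S$ *has error* $e$ if the algorithm stores a solution of $(S,R(S))$ whose loads are at most $w_i(S)+e$ and whose value is at least the number of jobs on the fragments.

Errors add under a partition $S=S_1\cup S_2$, provided all three subproblems respect $B$ and $Q$. Indeed, each fragment of $S$ is a chain of fragments of $S_1$ and $S_2$, and the joining arcs of index $i$ have total length $w_i(S)-w_i(S_1)-w_i(S_2)$. Every error used below is at most $4h\ell(S)$, so the loads remain in the range of the table.

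Let $I$ be the set of ends of the fragments. The *radius* of a fragment is the largest distance from its first job to one of its jobs. Call $S$ *compact* if $\ell(S)>0$ and both the sum of the radii and the length of a minimum spanning tree on $I$ are at most $\eta\ell(S)$.

**Lemma 2.** If $(S,R(S))$ respects $B$ and $Q$, then $S$ has error $4h\ell(S)$. If $S$ is also compact, it has error $7\eta\ell(S)$.

**Proof:** Both procedures use only $S$, $R(S)$ and the numbers $w_i(S)$. Write $\ell=\ell(S)$.

*First procedure.* Every machine uses the direct arc for every request, which gives loads at most $w_i(S)$. For each class $c$, contract to a root all ends of requests of index at most $c$, if there are any. The fragments of index at most $c$ become a closed walk of length at most $\ell$ through this root. They contain every job of class $c$ that lies on a fragment.

Call TOUR with budget $\ell$ on the jobs of class $c$ in $S$. Undoing the contraction gives walks of total length at most $2\ell$, each starting at a contracted end. The first machine traverses them out and back, as detours on the corresponding requests. Over all classes this adds at most $4h\ell$.

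*Second procedure.* Put $g=\eta\ell$ and fix $o\in I$. Keep the jobs of $S$ that are within distance $g$ of $I$ and whose class is at least the smallest index in $R(S)$. By compactness, all jobs on fragments are kept, and each kept job is within $2g$ of every point of $I$. Put
$$D(c)=2g+\sum_{i\le c}w_i(S).$$
The fragments of index at most $c$ lie on a closed walk through $o$ of length at most $D(c)$. To obtain it, add the spanning tree on $I$, and then a second copy of some tree edges to make all degrees even.

Place a kept job $j$ in group $a\ge1$ if $2^{a-1}g<D(c_j)\le2^ag$. For each nonempty group, call TOUR with root $o$ and budget $2^ag$. This selects at least as many jobs of the group as lie on fragments. Join these tours in increasing order of $a$. A selected job $j$ of group $a$ is reached within length $2^{a+2}g<8D(c_j)$.

Now cut the joined walk into consecutive intervals. For each index $i$ occurring in $R(S)$, in increasing order, take eight intervals of length $w_i(S)+2g$, one for each machine. The intervals of index at most $c_j$ have total length at least $8D(c_j)$, so one of them contains $j$.

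Each machine uses direct arcs for all requests, of total length at most $g$. It visits the selected jobs of its interval of index $i$ in one detour from the start of a request of index $i$. The two connecting arcs have total length at most $4g$. Its load is thus at most $w_i(S)+7g$. □

It remains to divide the sets that are not compact. For $r\ge0$, the $r$-*clusters* are the components of the graph on $I$ that joins points at distance at most $2r$. The *neighborhood* of a cluster is the union of the balls of radius $r$ around its points. Different clusters have disjoint neighborhoods. An arc of a fragment *crosses* a set if exactly one of its ends lies in that set.

Call $S$ *separable* if, for some $r$, there are at least two clusters and the neighborhood of one of them is not crossed. If $S$ has $q$ fragments, this neighborhood consists of at most $2q$ balls. It divides $S$ into two sets, each with fewer than $q$ fragments.

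**Lemma 3.** Suppose $S$ has $q$ fragments, $\ell=\ell(S)>0$, and $S$ is neither compact nor separable. Then repeated divisions in two partition $S$ into sets $S'$ with
$$\sum\ell(S')\le(1-\eta/8)\ell.$$
Every intermediate or final set has at most $q+64q^3/\eta$ fragments and is a Boolean combination of $S$ and at most $4q$ balls.

**Proof:** Put $N=16q^2/\eta$. Call $r\ge0$ *light* if there are at most $N$ pairs consisting of a point $u\in I$ and an arc that crosses the ball of radius $r$ around $u$. For a fixed point and arc, the crossing radii form an interval no longer than the arc. Since $|I|\le2q$, the radii that are not light have measure at most $2q\ell/N=\eta\ell/(8q)$.

Call an arc *cut* if it crosses a ball of light radius centered in $I$. We show that the cut arcs have total length at least $\eta\ell/8$.

Suppose first that the radii of the fragments sum to more than $\eta\ell$. A fragment of radius $r^*$ crosses every ball of radius $r\in[0,r^*)$ around its first job. Its cut arcs therefore have length at least $r^*-\eta\ell/(8q)$. Summing over the fragments gives the claim.

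Otherwise a minimum spanning tree on $I$ has length $\mu>\eta\ell$. Let $\kappa(r)$ be the number of $r$-clusters. Kruskal's algorithm shows that $\int_0^\infty(\kappa(r)-1)\,dr=\mu/2$. Since $\kappa(r)\le2q$, the light radii contribute at least $\eta\ell/4$ to this integral.

For each light $r$ with $\kappa(r)\ge2$, the neighborhood of every cluster is crossed by some arc $xy$, which is then cut. Charge the cluster to this arc and to its end $x$ inside the neighborhood. A point $u\in I$ nearest to $x$ belongs to that cluster, so
$$t_{ux}\le r<t_{uy}\le t_{ux}+t_{xy}.$$
For each $r$, at most one neighborhood contains $x$. Each end of the arc thus receives charges of measure at most $t_{xy}$. The cut arcs again have length at least $\eta\ell/8$.

Starting from $S$, divide a current set whenever a ball of light radius centered in $I$ splits it. No final set contains both ends of a cut arc, which proves the inequality. Every set formed is the intersection of $S$ with one ring around each point of $I$, so it is described by at most $4q$ light balls. Each of its fragments starts either at the start of a fragment of $S$ or just after an arc crossing one of these balls. It therefore has at most $q+4qN$ fragments. □

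**Proof of Proposition 2:** Choose a constant $T$ with $(1-\eta/8)^T\le\eta/(4h)$. Start with the single active set $J$ and perform $T$ rounds. In each round:

- divide the active sets as long as they are separable;
- retire the parts that are compact or have $\ell=0$;
- apply Lemma 3 to the other parts, whose final sets become active.

Define $q_0=h$, $b_0=0$ and
$$q_{r+1}=q_r+64q_r^3/\eta,\qquad b_{r+1}=b_r+2q_r^2+4q_r.$$
Every set formed in the first $r$ rounds has at most $q_r$ fragments and is a Boolean combination of at most $b_r$ balls. Take $Q=q_T$ and $B=b_T$.

The values $\ell(S)$ sum to at most $\Lambda$ over the retired sets, and to at most $\eta\Lambda/(4h)$ over the sets still active. By Lemma 2 and the additivity of errors, $J$ has error $7\eta\Lambda+\eta\Lambda=\gamma\Lambda$. □

**Theorem 3.** Fix an integer $k\ge1$ and $\varepsilon>0$. If the times are symmetric and satisfy the triangle inequality, one can compute in polynomial time a schedule on $16k$ machines of speed $1+\varepsilon$ with no more late jobs than an optimal schedule on $k$ machines of unit speed.

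**Proof:** We may assume that $A=1/\varepsilon$ is an integer of at least 3. For integer $b$, *band* $b$ consists of the jobs with $A^b\le d_j<A^{b+1}$. We first treat one nonempty band.

Put $\delta=\varepsilon A^b/n$ and replace every time $t$ by $\lceil t/\delta\rceil$. This preserves symmetry and the triangle inequality. Put
$$s_j=\lceil d_j/(n\delta)\rceil+1\le H:=A^2+1.$$
Restrict an optimal schedule to its on-time jobs in the band. In the rounded times, it completes each such job $j$ by time $ns_j$.

Divide $[0,nH]$ into slots $(n(\sigma-1),n\sigma]$, with time 0 in slot 1. The jobs completed by machine $m$ in slot $\sigma$, if any, form a path of length at most $n$. Give this path index $(\sigma-1)k+m$, and give job $j$ class $ks_j$. These paths satisfy the hypothesis of Proposition 2 with $h=kH$ and $\Lambda\le nh$. Take $\gamma=1/(hH)$, so that $\gamma\Lambda\le n/H$.

Enumerate all lists of requests with distinct indices and lengths $w_i\le n$. For a given list, let each of the $k$ machines start at 0 and take its requests in order, spending $w_i$ on request $i$ and traveling directly between requests. Retain the list if every request of slot $\sigma$ ends by time $n\sigma$. The list of the optimal schedule is retained. Run CELLS on all retained lists and keep a solution of largest value.

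Replace each of the $k$ machines by eight machines following the computed walks. They finish slot $\sigma$ by time $n\sigma+n$. A served job $j$ is visited in a slot $\sigma\le s_j$. In the original times it is therefore completed by
$$n\delta(s_j+1)\le d_j+3\varepsilon A^b\le(1+3\varepsilon)d_j.$$

Finally, use $8k$ machines for the even bands and $8k$ for the odd bands. Each machine takes its bands in increasing order, visits only served jobs, and returns to 0 after each band. Band $b$ takes at most $2(1+3\varepsilon)A^{b+1}\le4A^{b+1}$. The earlier bands of the same parity thus delay it by at most $4A^{b-1}/(1-A^{-2})\le5\varepsilon A^b$. Hence speed $1+8\varepsilon$ suffices, and rescaling $\varepsilon$ completes the proof. □

## 6. General completion costs

**Corollary 1.** Let each job have a nonnegative nondecreasing cost $f_j(C)$ of completion at time $C$, computable in polynomial time. Fix $\varepsilon>0$. Under the assumptions of any of Theorems 1–3, run the machines of that theorem faster by a further factor $1+\varepsilon$. Then one can compute in polynomial time a schedule whose total cost is at most $1+\varepsilon$ times the corresponding unit speed optimum.

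**Proof:** Let $s$ be the speed in the theorem. Put $\theta_{-1}=0$ and $\theta_i=(1+\varepsilon)^i/(2s)$ for $i\ge0$, stopping once $\theta_i\ge n\max t_{uv}$. Replace job $j$ by copies at mutual distance zero. Copy $i\ge0$ has deadline $\theta_i$ and weight $f_j(\theta_i)-f_j(\theta_{i-1})$. Rational deadlines cause no difficulty, since rounding them down leaves the unit speed optimum unchanged.

If all copies are completed at time $C$, let $g_j(C)$ be $f_j(0)$ plus the weight of the late copies. Then $g_j(C)\le f_j(C)$. At speed $s$, a completion time is either zero or larger than $\theta_0$, so also $f_j(C/(1+\varepsilon))\le g_j(C)$. It therefore suffices to match the optimal late weight $W$ within a factor $1+\varepsilon$.

Let $N$ be the number of copies of positive weight. If $W=0$, apply the theorem to these copies. Otherwise let $\omega$ be the largest weight of a late copy in an optimal schedule. Replace a copy of weight $w$ by
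$$\min\{\lfloor wN/(\varepsilon\omega)\rfloor,\ \lfloor N^2/\varepsilon\rfloor+1\}$$
unweighted duplicates, and apply the theorem. Execute each original job at its earliest duplicate, and append the jobs that have none. A copy can then be late only if all its duplicates were late.

The optimal schedule has at most $N^2/\varepsilon$ late duplicates, so no copy that reached the cap is late. Rounding loses at most $\varepsilon\omega/N$ on each other copy. The late weight is thus at most $W+\varepsilon\omega\le(1+\varepsilon)W$. The algorithm tries the case $W=0$ and every value of $\omega$, and keeps the cheapest schedule. □

With Theorem 1 and linear costs, this gives a constant approximation ratio at unit speed for weighted total completion time with asymmetric times obeying the triangle inequality.

## 7. Conclusion

Under the triangle inequality, a constant increase in capacity lets a polynomial algorithm match the minimum number of late jobs. The increase can take the form of one faster machine, or of several machines that are only slightly faster. The algorithms are not practical as stated, and the exponent in Theorem 3 grows very quickly with $k$ and $1/\varepsilon$. We do not know whether a number of machines independent of $\varepsilon$ also suffices for asymmetric times.
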